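\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,algorithm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\odd}{\operatorname{odd}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\df}{\operatorname{def}}
\newcommand{\nb}{n_\beta}

\begin{document}
\title{Black-Box Limits on Amplitude Amplification for Tensor Principal Component Analysis of Even Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hastings gave a quantum algorithm for the spiked tensor problem which amplifies a short subroutine and is quartically faster than the classical spectral method. We determine how far algorithms of this form can be improved. We take even order $p\geq4$, dimension $N$, a random $\pm1$ spike, and signal strength $\beta N^{-p/4}$ with $0<\beta\leq1$ fixed. The subroutine may use any gates and any number of qubits, but sees the tensor only through $N^{o(1)}$ evolutions under its normalized square flattenings. We show that detection then needs $N^{\nb/4-O(1)}$ rounds of amplification, and that $N^{\nb/4+O(\sqrt{\nb}+1)}$ rounds suffice. Here $\nb$ is an explicit multiple of $\beta^{-4/(p-2)}$, equal to $1/(48\beta^2)$ for $p=4$. A classical algorithm runs in roughly the fourth power of this time, so as $\beta\to0$ no algorithm in this class has a speedup beyond quartic.
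\end{abstract}

\section{Introduction}
In the spiked tensor problem of Ref.~\cite{RM}, one observes
\be
T=\lambda v^{\otimes p}+G,\qquad \lambda=\beta N^{-p/4},
\ee
where $G$ is Gaussian noise and $v\in\mathbb R^N$ is a hidden vector of length $\sqrt N$. The task of detection is to tell this apart from $T=G$. Hastings~\cite{H19} uses $T$ to define a Hamiltonian on $n$ bosons, and Ref.~\cite{WEM} defines the closely related Kikuchi matrix. The largest eigenvalue reveals the spike once $n$ is of order $\beta^{-4/(p-2)}$, up to logarithms. Finding it classically takes time about $N^n$, while the quantum algorithm of Ref.~\cite{H19} takes time about $N^{n/4}$.

That algorithm has a particular shape. A short subroutine prepares an input state from $T$ and measures its energy. Without a spike the energy is almost never large. With a spike it is large with probability about $N^{-n/2}$, and amplitude amplification turns this rare event into a test. Each ingredient invites improvement. One could prepare the input state by cooling or annealing, change the Hamiltonian, use far more qudits, or abandon eigenvalues altogether. If any of these raised the success probability to a fixed power of $N$, the quartic speedup would become an unbounded one.

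Here we bound all such changes at once, for even $p$, in a black-box model which contains the algorithm of Ref.~\cite{H19}. The subroutine is an arbitrary circuit which accesses $T$ by $L$ evolutions under its square flattenings. Write $p=2k$ and define
\be
\label{nbeta}
\nb=\Bigl(\frac{k!\,(k-1)!\,(k-1)^{k-1}}{p!\;k^k\,\beta^2}\Bigr)^{1/(k-1)}.
\ee
We have three results, stated here for a random $\pm1$ spike and fixed $\beta\leq1$. First, for $L=N^{o(1)}$, the mean success probability with a spike is at most a constant times the median success probability without one, plus $N^{-\nb/2+O(1)}$. Second, as a consequence, detection needs $N^{\nb/4-O(1)}$ rounds of amplification. For $L=N^\alpha$ with $\alpha<1/3$, the same holds with $\nb$ multiplied by $1-3\alpha$. Third, there is a Hamiltonian on $n=\nb+O(\sqrt{\nb}+1)$ bosons which detects the spike in $N^{n/4+O(1)}$ rounds with $L=N^{o(1)}$, and in classical time $N^{n+O(1)}$. So, as $\beta\to0$, the optimal exponent in the model is $(1+o(1))\nb/4$, and the speedup over the best classical algorithm is at most a power $4+o(1)$.

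These results are not lower bounds on all quantum algorithms. They concern a single layer of amplification, with no classical preprocessing of $T$. Some restriction on the subroutine is unavoidable in a query model: with a large enough fixed power of $N$ queries one can learn $T$, and then find $v$ by exhaustive search.

There has been much work on upper bounds since Ref.~\cite{H19}. Ref.~\cite{SOKB} simplified the quantum algorithm and extended it to other problems. Refs.~\cite{KX,Li} removed the logarithms from the classical exponent, and Ref.~\cite{SH} did so for sparse $k$XOR. Ref.~\cite{BKNPW} found the limiting spectral distribution of the Kikuchi matrix and improved the bounds on its norm. Ref.~\cite{H26} proposed faster algorithms, whose advantage depends on an assumption about the density of states; its single-stage quantum algorithm lies in our model, while its multistep algorithm does not. Lower bounds are known for sum-of-squares~\cite{HKPRSS}, statistical queries~\cite{DH}, and low-degree polynomials~\cite{KWB}. The low-degree bounds stop at degree of order $\nb$, a constant here, so they do not cover even the subroutine of Ref.~\cite{H19}. The hybrid argument~\cite{BBBV} gives only a fixed power of $N$. We know of no earlier bound for general quantum subroutines whose exponent grows as $\beta\to0$.

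The idea is to treat the noise as a second quantum system, with one oscillator for each entry of $G$. This is a Gaussian form of Zhandry's compressed oracle~\cite{Zh}. Each quantum created by a query carries $p$ indices, of which the algorithm chooses only half. The spike acts by removing a set of quanta, which we regard as a tensor network. Each open leg of the network costs an amplitude of about $N^{-1/4}$. Reducing the number of open legs by two requires a chance coincidence of indices, which costs about $N^{-1/2}$. So a network which at any stage has $n$ open legs costs $N^{-n/4}$, however many qubits the algorithm has. The remaining, narrow, networks have a convergent total weight for $n<\nb-O(1)$, and can increase a probability only by a bounded factor.

\subsection{Definitions, Query Model, and Notation}
Throughout, $p=2k\geq4$ is fixed, $N\geq3$, and $0<\beta\leq1$. The letter $C$ denotes a positive constant depending only on $p$, which may change from line to line; the same applies to the constants hidden in the exponents above. The entries $G_e$, for $e\in[N]^p$, are independent standard Gaussians, and $v$ is uniform in $\{\pm1\}^N$. Subscripts $0$ and $\beta$ on $\E$ and $\Pr$ refer to the unspiked and spiked distributions. We use $|\cdot|$ for the norm of a vector and $\Vert\cdot\Vert$ for the operator norm. It is convenient to rewrite Eq.~(\ref{nbeta}) as
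\be
\label{crit}
\frac{z\,\nb^{k-1}}{(k-1)!}=\kappa,\qquad\text{where}\quad z=\frac{\beta^2p!}{k!},\quad \kappa=\frac{(k-1)^{k-1}}{k^k}.
\ee

For a permutation $\pi$ of the $p$ legs, let $T^\pi$ be the $N^k$-by-$N^k$ matrix whose rows are indexed by the first $k$ permuted legs. Let
\[
M_\pi(T)=N^{-k/2}\bigl(|0\rangle\langle1|\otimes T^\pi+{\rm h.c.}\bigr),
\]
acting on one qubit and $k$ qudits of dimension $N$. With high probability its norm is $O(1)$. A {\it query} is a unitary $\exp(iO\otimes M_\pi(T))$, where $O$ is any Hermitian operator on the remaining registers with $\Vert O\Vert\leq1$. This includes controlled and inverse queries.

A {\it subroutine} starts from a fixed state in a space of any finite dimension. It applies $L\geq1$ queries, interleaved with arbitrary unitaries, to produce a state $\psi(T)$. The unitaries and the choices of $O,\pi$ do not depend on $T$. Its {\it success probability} is $q(T)=|\Pi\psi(T)|^2$, for a fixed projector $\Pi$.

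\begin{algorithm}
\caption{Amplified algorithm with $R$ rounds.}
\label{amp}
\begin{itemize}
\item[1.] Choose a subroutine, possibly at random, independently of $T$.
\item[2.] Choose $j$ uniformly from $\{0,\ldots,R-1\}$, and apply $j$ iterations of amplitude amplification~\cite{BHMT} to the subroutine.
\item[3.] Measure $\Pi$, and report a spike on success.
\end{itemize}
\end{algorithm}

For a given subroutine, algorithm \ref{amp} reports a spike with probability $R^{-1}\sum_j\sin^2((2j+1)\arcsin\sqrt q)$, which is $\Theta(\min(1,R^2q))$. We say that it {\it detects} if, as $N\to\infty$, it reports a spike with probability $o(1)$ in the unspiked case and $\Omega(1)$ in the spiked case.

The even-order algorithm of Ref.~\cite{H19} can be run in this model with $L={\rm poly}(n,\log N)$. Queries give block encodings of the flattenings (see appendix \ref{tools}). The Hamiltonian is a sum of ${\rm poly}(n)$ flattenings, and each factor of the input state is obtained by applying a flattening to half of a maximally entangled state. The noise added by that algorithm is part of the random choice in step 1.

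\subsection{Outline}
In section \ref{records}, we show that a subroutine creates few coincidences among the indices of the noise. In section \ref{counting}, we count narrow networks. Section \ref{lower} combines these: the bound on the success probability is theorem \ref{main}, and the bound on the number of rounds is theorem \ref{rounds}. Section \ref{upper} gives the matching algorithm, in theorem \ref{match}. Section \ref{disc} discusses what is left open. Appendix \ref{tools} states the published results that we use.

\section{Records of the Noise}
\label{records}
\subsection{Defect and Width}
We expand a $G$-dependent state in orthonormal Hermite polynomials, writing $\phi=\sum_X\phi_X\otimes|X\rangle$, so that $|\phi|^2=\sum_X|\phi_X|^2=\E|\phi(G)|^2$. The label $X$ is a finite multiset of tuples $e\in[N]^p$, which we call a {\it record}. We write $X(e)$ for a multiplicity and $|X|$ for the total size. Multiplication by $G_e$ is the operator $A_e+A_e^\dagger$, where $A_e=\partial/\partial G_e$ acts by $A_e|X\rangle=\sqrt{X(e)}\,|X-e\rangle$.

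Let $\supp X\subseteq[N]$ be the set of indices occurring in $X$, and let $\odd X$ be the set of those occurring an odd number of times. The latter are the open legs of the network. Define the cost of adding $e$ to $X$ by
\[
d(e|X)=\tfrac12\max\bigl(0,\ |\odd e\cap\supp X|-|\odd e\setminus\supp X|\bigr)
\]
if $\odd e\neq\emptyset$, and by $d(e|X)=1$ otherwise. Since $|\odd e|$ is even, this is an integer between $0$ and $k$. The {\it defect} $\df X$ is the least total cost of building $X$ from the empty record, one tuple at a time. The {\it width} is
\[
w(X)=|\odd X|+2\df X.
\]

\begin{lemma}
\label{basic}
Every record $X$ has the following properties.
\begin{itemize}
\item[(a)] $\df X\leq\df(X+e)\leq\df X+d(e|X)$. Hence $-p\leq w(X+e)-w(X)\leq2p$.
\item[(b)] For any $U\subseteq[N]$, at most $2^{\df X}$ of the $2^{|X|}$ subcollections $F$ of $X$ have $\odd F=U$.
\item[(c)] There is an ordering $e_1,e_2,\ldots$ of $X$ in which all the sets $U_t=\odd(e_1+\cdots+e_t)$ have size at most $w(X)$, and at most $w(X)$ steps are irregular. Here step $t$ is called irregular if $|U_t|\neq|U_{t-1}|$ or $\odd e_t=\emptyset$.
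\end{itemize}
\begin{proof}
The cost $d(e|X)$ is nondecreasing in $X$, so deleting a tuple from an ordering cannot raise the total cost. Appending $e$ raises it by $d(e|X)$. This gives (a).

Now take an ordering of least cost. A tuple of cost zero has an odd index which occurs in no earlier tuple. So the vectors $\odd e_t\in\mathbb F_2^N$ have rank at least $|X|-\df X$, which gives (b).

Since $U_{t-1}$ lies in the support of the earlier tuples, step $t$ lowers $|U_t|$ by at most twice its cost. The total decrease is thus at most $2\df X$, and the total increase is at most $w(X)$. All changes are even, so at most $w(X)/2$ steps are increases. Every other irregular step has positive cost, so there are at most $\df X\leq w(X)/2$ of those.
\end{proof}
\end{lemma}

\subsection{Growth of the Defect}
We now bound the defect created by a subroutine, in the manner of the collision bounds of Refs.~\cite{Zh,LZ}. Fix an integer $n\geq2$ and set
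\[
D=\lceil nL\log N\rceil,\qquad \zeta=\sqrt{\frac N{L^2D}},\qquad \epsilon=\max\Bigl(\frac{p(D+1)}{\sqrt N},\frac{\sqrt2}{\zeta}\Bigr).
\]
Then
\be
\label{eps}
1/N\leq\epsilon^2\leq C(n\log N)^2L^3/N.
\ee
Until theorem \ref{main} we assume $\epsilon\leq1/2$. In particular $\zeta>1$ and $L\leq D\leq N$.

Write $M_\pi(G)=B+B^\dagger$, where $B$ contains the creation operators. By lemma \ref{basic}(a), $B=\sum_{j=0}^kB_j$, where $B_j$ raises the defect by exactly $j$.

\begin{lemma}
\label{create}
On records of size at most $D$, we have $\Vert B_j\Vert\leq C(D/N)^{j/2}$.
\begin{proof}
The two values of the qubit have orthogonal images, so we may fix one. Then $B$ acts by
\[
|J\rangle|X\rangle\mapsto N^{-k/2}\sum_{I\in[N]^k}\sqrt{X(e)+1}\,|I\rangle|X+e\rangle,
\]
where $e$ is a fixed rearrangement of $(I,J)$. Call $I$ the head of $e$, and let $\rho(I,X)$ count the members of $X$ with head $I$, with multiplicity. Apply Cauchy--Schwarz to the terms contributing to each output $|I\rangle|X+e\rangle$. Since $\sum_I\rho(I,X)\leq D$, this gives
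\[
\Vert B_j\Vert^2\leq\max_{J,X}N^{-k}\sum_{I:\,d(e|X)\geq j}\bigl(1+\rho(I,X)\bigr)\leq\max_{J,X}\Pr_I[d(e|X)\geq j]+D/N^k.
\]

Call a position of $I$ a repeat if its value occurs in $\supp X$, in $J$, or earlier in $I$. Build $e$ one position at a time, starting with $J$, and follow the number of odd indices outside $\supp X$ minus the number inside. Each position changes this by $\pm1$, and a position of $I$ which is not a repeat raises it. With $r$ repeats, it therefore ends at $-2r$ or more. Also, $\odd e=\emptyset$ forces $r\geq1$. So $d(e|X)\leq r$. For uniform $I$, the probability of at least $j$ repeats is at most $2^k(p(D+1)/N)^j$. Finally, $D/N^k\leq(D/N)^j$ for $0\leq j\leq k$.
\end{proof}
\end{lemma}

Regard each query as an evolution for unit time under $H(T)=O\otimes M_\pi(T)$. Let $P$ project onto records of size at most $D$. Let $\phi_t$, for $0\leq t\leq L$, be the state obtained by running the subroutine on $T=G$ with each $H(G)$ replaced by $PH(G)P$. The term dropped from the Schr\"odinger equation is $\xi_t=(1-P)H(G)\phi_t$. Define the weighted norm
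\[
|\phi|_\zeta^2=\sum_X\zeta^{2\df X}|\phi_X|^2.
\]

\begin{lemma}
\label{null}
For all $t$, we have $|\phi_t|_\zeta\leq C$ and $|\xi_t|_\zeta\leq CN^{-n}$. Further, $|\phi_L-\psi(G)|\leq CLN^{-n}$.
\begin{proof}
Let $\Gamma$ multiply $|X\rangle$ by $\exp(|X|/L)\zeta^{\df X}$. It commutes with the unitaries between queries, and $|\Gamma\phi_0|=1$. The anti-Hermitian part of $\Gamma PH(G)P\Gamma^{-1}$ is
\[
O\otimes\sum_j\sinh(1/L+j\log\zeta)\,P(B_j-B_j^\dagger)P.
\]
Lemma \ref{create} gives $\zeta^j\Vert B_jP\Vert\leq CL^{-j}$, so this has norm at most $C/L$. Hence $|\Gamma\phi_t|\leq C$ for $t\leq L$, proving the first claim.

The vector $\xi_t$ is $O\otimes B$ applied to the part of $\phi_t$ with $|X|=D$. That part has weighted norm at most $C\exp(-D/L)\leq CN^{-n}$, and $B$ increases its weighted norm by a factor of at most $\sum_j\zeta^j\Vert B_jP\Vert\leq C$. The last claim follows from Duhamel's formula, which bounds the difference by $\int_0^L|\xi_t|\,{\rm d}t$.
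\end{proof}
\end{lemma}

\section{Counting Narrow Networks}
\label{counting}
Here we find where $\nb$ comes from. A narrow record can be built in many orders, and it is essential not to count these separately. We use {\it heaps}. Take an alphabet in which each letter has a weight and a nonempty support in a set of $n$ {\it slots}. A heap is a word, up to exchanges of adjacent letters with disjoint supports. Its weight is the product of the weights of its letters. Slots and commuting letters also describe the limiting spectrum of the Kikuchi matrix in Ref.~\cite{BKNPW}.

Suppose that the letters with any given support of size $j$ have total weight $z_j$. By the Cartier--Foata identity (appendix \ref{tools}), the total weight of all heaps is the formal power series $1/Z_n$, where
\be
\label{rec}
Z_0=1,\qquad Z_i=Z_{i-1}-\sum_{j=1}^iz_j\binom{i-1}{j-1}Z_{i-j}.
\ee

\begin{lemma}
\label{count}
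There is a constant $C_1$, depending only on $p$, such that for every integer $2\leq n\leq\nb-C_1$ and every $U\subseteq[N]$,
\[
\sum_{F:\ \odd F=U,\ w(F)\leq n}\lambda^{2|F|}\leq K_nN^{-|U|/2},\qquad K_n=(2n^{p+1})^n.
\]
\begin{proof}
{\it Encoding.} Order $F$ as in lemma \ref{basic}(c), and keep the indices of $U_t$ in the $n$ slots, some of which may be empty. Suppose that $\odd e_t$ has $a$ old indices, in $U_{t-1}$, and $b$ new ones. The positions of $e_t$ split into $a$ positions holding the old indices, $b$ holding the new ones, and $s=(p-a-b)/2$ pairs of equal entries. The step empties the slots of the old indices and writes the new indices into those slots, using additional empty slots only if $b>a$.

Describe the step by a letter. The letter lists the splitting of positions, the slot read or written for each unpaired position, and the values of the $b$ new indices and the $s$ pairs. It does not list the values of the old indices. Its support is the set of slots read or written, or the first slot if there are none. Executing the word, starting from empty slots, reproduces $F$. Exchanging adjacent letters with disjoint supports does not change the tuples they produce. So distinct records give distinct heaps.

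{\it Weights.} Give a letter the weight $\lambda^2N^{(a-b)/2}$, with an extra factor $n^{-p}$ if the step is irregular. The heap of $F$ then has weight at least $n^{-pn}\lambda^{2|F|}N^{-|\odd F|/2}$. Summing over the listed values gives
\[
N^{b+s}\cdot\lambda^2N^{(a-b)/2}=\beta^2.
\]
For a given support, the rest of the letter has at most $C$ possibilities. A regular letter has support of size $a=b\leq k$. When $a=b=k$, we agree to fill the slots in the order of the positions, so there are just $p!/k!$ possibilities. Adding dummy letters if needed, we may therefore take
\[
z_j=z\,\mathbf 1[j=k]+C\beta^2\,\mathbf 1[j<k]+C\beta^2n^{-p}\qquad(1\leq j\leq p),
\]
and $z_j=0$ for $j>p$.

{\it Convergence.} We use the usual induction for hard-core gases~\cite{SS}. Let $x=k/(k-1)$. By Eq.~(\ref{crit}),
\[
\sum_jz_j\binom{n-1}{j-1}x^{j-1}\leq\frac1k\Bigl(\frac n{\nb}\Bigr)^{k-1}+C\beta^2n^{k-2}\leq\frac1k\Bigl(1-\frac{C_1}{\nb}\Bigr)+\frac C{\nb}\leq\frac1k
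\]
if $C_1$ is large enough. Since $1-1/k=1/x$, induction in Eq.~(\ref{rec}) gives $Z_i\geq Z_{i-1}/x>0$ for all $i\leq n$. This remains true if all weights are scaled by a common factor in $[0,1]$. A power series with nonnegative coefficients has a singularity at its radius of convergence. Hence the heap series converges, and its sum is $1/Z_n\leq2^n$.

So the records with $|\odd F|=u$ and $w(F)\leq n$ have $\sum\lambda^{2|F|}\leq2^nn^{pn}N^{u/2}$. By symmetry, this sum is shared equally among the sets $U$ of size $u$. Only $u\leq n$ occurs, and then $\binom Nu\geq N^un^{-n}$.
\end{proof}
\end{lemma}

\section{Lower Bound}
\label{lower}
Assume now that $2\leq n\leq\nb-C_1-p$, and write $K=K_{n+p}\leq n^{Cn}$.

\subsection{Simulating the Spike}
States in this section may depend on $v$ as well as $G$, and norms include the average over $v$. The monomials $v^U=\prod_{i\in U}v_i$ are orthonormal. For a record $F$, write $v^F=v^{\odd F}$, $A^F=\prod_eA_e^{F(e)}$, and $F!=\prod_eF(e)!$. Given coefficients $c_F$, let
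\[
S_c=\sum_Fc_F\,\lambda^{|F|}v^F\frac{A^F}{F!}.
\]
We apply this only to polynomials in $G$, so the sum is finite. If all $c_F=1$, it is Taylor's formula for the shift $G\to G+\lambda v^{\otimes p}$. We use instead the truncated shift $S$, defined by $c_F=\mathbf 1[w(F)\leq n]$. We show that $S$ is bounded on records of small defect, and yet turns the unspiked state into the spiked one.

\begin{lemma}
\label{bounded}
Suppose that $|c_F|\leq1$, and that $c_F=0$ unless $n_0\leq w(F)\leq n+p$. Let $\phi$ be independent of $v$ and supported on records of size at most $D+1$. Then
\be
\label{Sb}
|S_c\phi|^2\leq2K\sum_X2^{\df X}\epsilon^{\max(0,\,n_0-2\df X)}|\phi_X|^2\leq2K\epsilon^{n_0}|\phi|_\zeta^2.
\ee
\begin{proof}
Let $\binom XF=\prod_e\binom{X(e)}{F(e)}$, the number of subcollections of $X$ equal to $F$. The coefficient of $v^U|X'\rangle$ in $S_c\phi$ is
\[
\sum_{F:\,\odd F=U}\frac{c_F\lambda^{|F|}}{\sqrt{F!}}\binom{X'+F}F^{1/2}\phi_{X'+F}.
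\]
Apply Cauchy--Schwarz and lemma \ref{count}, and sum over $U$ and $X'$. We get
\[
|S_c\phi|^2\leq K\sum_X|\phi_X|^2\sum_{F\leq X,\ c_F\neq0}\binom XFN^{-|\odd F|/2}.
\]
In the inner sum $\df F\leq\df X$, so $u=|\odd F|$ is at least $n_0-2\df X$. There are at most $(p|X|)^u\leq(\epsilon\sqrt N)^u$ choices of $\odd F\subseteq\supp X$ with size $u$. By lemma \ref{basic}(b), each arises from at most $2^{\df X}$ subcollections. Summing the geometric series in $u$ gives the first inequality. The second follows from $2\leq\zeta^2\epsilon^2$.
\end{proof}
\end{lemma}

\begin{lemma}
\label{simulate}
We have $|S\phi_L-\psi(G+\lambda v^{\otimes p})|\leq N^C\sqrt K\,\epsilon^{n/2}$.
\begin{proof}
The commutator of $A^{F+e}/(F+e)!$ with $A_e^\dagger$ is $A^F/F!$. Hence
\be
\label{comm}
SG_e-(G_e+\lambda v^e)S=\lambda v^eS_{c^e},\qquad c^e_F=\mathbf 1[w(F+e)\leq n]-\mathbf 1[w(F)\leq n].
\ee
By lemma \ref{basic}(a), $c^e_F$ vanishes unless $n-2p\leq w(F)\leq n+p$.

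During a query, write $H(T)=\sum_eT_eH_e$, where $\Vert H_e\Vert\leq1$. Eq.~(\ref{comm}) gives
\[
\frac{\rm d}{{\rm d}t}S\phi_t=iH(G+\lambda v^{\otimes p})S\phi_t+i\lambda\sum_ev^eH_eS_{c^e}\phi_t-iS\xi_t.
\]
By lemmas \ref{null} and \ref{bounded}, the last two terms have total norm at most $C\sqrt K(N^p\epsilon^{n/2-p}+N^{-n})$. The first term generates the spiked evolution, which is unitary for every $G$ and $v$. The operator $S$ fixes the initial state and commutes with the unitaries between queries. So, by Duhamel's formula, the final error is at most $L$ times this norm. Now use $L\leq N$ and $\epsilon\geq N^{-1/2}$.
\end{proof}
\end{lemma}

Remark: we never sum over the wide networks, whose total weight is enormous. Only networks at the boundary of the truncation appear in Eq.~(\ref{comm}), and these can still be counted. Unitarity accounts for everything beyond them.

The projector $\Pi$ commutes with $S$. Apply the first inequality of Eq.~(\ref{Sb}) to $\Pi\phi_L$ with $n_0=0$, and treat the records with $\df X\leq n$ and $\df X>n$ separately. This gives
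\[
|\Pi S\phi_L|^2\leq2K\bigl(2^n|\Pi\phi_L|^2+\epsilon^{2n}|\phi_L|_\zeta^2\bigr).
\]
Lemma \ref{simulate} compares $|\Pi S\phi_L|$ with $\sqrt{\E_\beta[q]}$, and lemma \ref{null} compares $|\Pi\phi_L|$ with $\sqrt{\E_0[q]}$. Hence
\be
\label{mean}
\E_\beta[q]\leq n^{Cn}\bigl(\E_0[q]+N^C\epsilon^n\bigr).
\ee

\subsection{From Mean to Median}
An algorithm need only be correct for most $G$, so we must rule out that $\E_0[q]$ is dominated by rare $G$. Ref.~\cite{H19} meets a similar issue and uses the Carbery--Wright inequality. Our $q$ is not a polynomial of low degree, but it is close to one on every short line segment. Localization shows that this is enough, an idea used for analytic functions in Ref.~\cite{NSV}.

\begin{lemma}
\label{median}
If $\Pr_0[q\leq\delta]\geq1/2$, then $\E_0[q]\leq n^{Cn}(\delta+\epsilon^{2n})$.
\begin{proof}
Let $\delta'=\delta+\epsilon^{2n}$, and suppose that $\E_0[q]>y$ for some $y\geq\delta'$. We show that $y\leq n^{Cn}\delta'$. Apply the localization lemma to $q-y$ and $\mathbf 1[q<\delta']-1/3$, each multiplied by the Gaussian density. We obtain a probability measure $\nu$ on a segment, with $\E_\nu[q]>y$ and $\nu(q<\delta')>1/3$. The segment is not a point, since $y\geq\delta'$. In terms of arclength $s$, the density of $\nu$ is $\exp(-s^2/2)$ times a log-concave function. Taking the origin at the mean of $\nu$, the Brascamp--Lieb inequality gives $\E_\nu[s^{2n}]\leq2^nn!$.

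Let $f(s)$ be the vector $\Pi\psi$ along the segment. A tensor of unit $\ell_2$ norm has flattenings of operator norm at most $1$, so the Dyson series gives $|f^{(n)}(s)|\leq(LN^{-k/2})^n\leq\epsilon^n$. The Taylor polynomial $f_0$ of degree $n-1$ therefore obeys
\[
\E_\nu|f-f_0|^2\leq2^n\epsilon^{2n}/n!\leq2\delta'.
\]
By Markov's inequality, $|f-f_0|^2\leq12\delta'$ except with probability $1/6$. So $|f_0|^2\leq26\delta'$ with probability at least $1/6$. The Carbery--Wright inequality, applied to the polynomial $|f_0|^2$, gives $\E_\nu|f_0|^2\leq(Cn)^{2n}\delta'$. Finally, $y<\E_\nu|f|^2\leq2\E_\nu|f_0|^2+4\delta'$.
\end{proof}
\end{lemma}

\subsection{Success Probability and Runtime}
Combining these estimates, we have
\begin{theorem}
\label{main}
For each even $p\geq4$ there is a constant $C$ with the following property. Let $N\geq3$ and $0<\beta\leq1$, and let $n$ be an integer with $2\leq n\leq\nb-C$. If a subroutine makes $L$ queries and has $\Pr_0[q\leq\delta]\geq1/2$, then
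\[
\E_\beta[q]\leq n^{Cn}\delta+N^C(n\log N)^{Cn}\Bigl(\frac{L^3}N\Bigr)^{n/2}.
\]
\begin{proof}
If $\epsilon\leq1/2$, this follows from Eq.~(\ref{mean}), lemma \ref{median}, and Eq.~(\ref{eps}). If $\epsilon>1/2$, then Eq.~(\ref{eps}) shows that the last term exceeds $1$ once $C$ is large enough.
\end{proof}
\end{theorem}

The constant does not depend on $\beta$, so the theorem also applies when $n$ grows with $N$, as in Ref.~\cite{H19}. At fixed $\beta$ it gives

\begin{theorem}
\label{rounds}
Fix an even $p\geq4$, $0<\beta\leq1$, and $0\leq\alpha<1/3$. If algorithm \ref{amp} detects using subroutines with $L\leq N^{\alpha+o(1)}$ queries, then for large $N$
\[
R\geq N^{(1-3\alpha)\nb/4-C}.
\]
\begin{proof}
By Markov's inequality, we can fix the random choice in step 1 so that the algorithm still detects. Then $R^2q\to0$ in probability without a spike, so we may take $\delta=o(R^{-2})$. With a spike, $\E_\beta[q]=\Omega(R^{-2})$. Apply theorem \ref{main} with the largest allowed $n$; if there is none, the claim is trivial. Since $n$ is fixed, the first term is $o(R^{-2})$. So $R^{-2}\leq N^{C-(1-3\alpha)n/2+o(1)}$.
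\end{proof}
\end{theorem}

Remark: theorem \ref{rounds} also holds when $v$ is uniform on the sphere of radius $\sqrt N$. An algorithm for that case gives one for $\pm1$ spikes, by conjugating every query with the same random rotation of each qudit.

Theorem \ref{main} also limits the choice of input state and Hamiltonian in a spectral algorithm.

\begin{corollary}
Fix an even $p\geq4$ and $0<\beta\leq1$. Let $\mathcal H(T)$ be a Hermitian matrix, of any dimension, which is a block of a unitary made with $N^{o(1)}$ queries. Suppose that without a spike its largest eigenvalue is at most $E_*$ with high probability, and let $\gamma\geq N^{-o(1)}$. Then, with a spike, any input state prepared with $N^{o(1)}$ queries has expected squared projection at most $N^{-\nb/2+C}$ onto the eigenvalues above $E_*+\gamma$, for large $N$.
\begin{proof}
Prepare the state and apply an eigenvalue filter (appendix \ref{tools}) separating $E_*$ from $E_*+\gamma$. This subroutine makes $N^{o(1)}$ queries. With a sufficiently accurate filter, $q$ is at least half the squared projection, and $q\leq N^{-\nb}$ with high probability when there is no spike. Apply theorem \ref{main}.
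\end{proof}
\end{corollary}

\section{Matching Algorithm}
\label{upper}
We now show that $\nb$ is the right constant. The Hamiltonian will be a sum over the networks which dominate the count in lemma \ref{count}, with each network taken once. Self-avoiding sums were used to reach sharp thresholds in Refs.~\cite{Mas,HS}, and color coding was applied to such sums for tensor PCA in Ref.~\cite{Li}. In this section $\beta$ is fixed, and asymptotic notation for $N\to\infty$ may depend on it.

Let $a_m$ be the number of heaps of $m$ letters, when there is one letter for each set of $k$ slots out of $n$.

\begin{lemma}
\label{diverge}
If $n\geq\nb+C(\sqrt{\nb}+1)$, then there is $z'<z$ such that $a_m(z')^m\geq1$ for all $m$.
\begin{proof}
Let $\ell\geq2k$ be the least integer with $\ell^2\geq4k\nb/\kappa^2$, and assume $n\geq\nb+2\ell+2$. Put $\eta=\ell/(4\nb)$. For $i\geq\nb+\ell$, Eq.~(\ref{crit}) gives $z\binom{i-1}{k-1}\geq\kappa(1+2\eta)$. Let $z'=z(1+\eta)/(1+2\eta)$.

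Suppose that $a_m(z')^m<1$ for some $m$. Since $a_{m+m'}\leq a_ma_{m'}$, the heap series with letter weight $z'$ converges on $n$ slots, and hence on fewer slots. So the ratios $r_i=Z_{i-1}/Z_i$ are finite and at least $1$. Eq.~(\ref{rec}) becomes
\be
\label{ratio}
r_i=1+z'\binom{i-1}{k-1}r_ir_{i-1}\cdots r_{i-k+1}.
\ee
Take $i\geq\nb+\ell$, and let $x$ be the least of the $k$ ratios in this product. Since $1+\kappa x^k\geq x$ for all $x\geq0$, we get $r_i\geq x+\kappa\eta$. Thus $r_i$ exceeds the least of its $k-1$ predecessors by at least $\kappa\eta$. At least $\ell$ such values of $i$ lie below $n$, so $r_{n-1}\geq\kappa\eta\ell/k\geq1/\kappa$. But Eq.~(\ref{ratio}) at $i=n$ gives $r_n>\kappa r_nr_{n-1}$, a contradiction.
\end{proof}
\end{lemma}

\subsection{Hamiltonian Definition}
Let $n$ be the least multiple of $p$ allowed by lemma \ref{diverge}. Fix a small $\theta>0$ with $z\cos^2\theta>z'$. Following Ref.~\cite{SOKB}, draw an independent copy $\Delta$ of the noise and set
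\[
T'=T\cos\theta+\Delta\sin\theta,\qquad T''=T\sin\theta-\Delta\cos\theta.
\]
These have independent standard noise. From now on $e$ denotes a set of $p$ distinct indices. Let $Y_e$ be $1/\sqrt{p!}$ times the sum of $T'$ over the orderings of $e$. Then $Y_e=g_e$ without a spike and $Y_e=\mu v^e+g_e$ with one, where the $g_e$ are independent standard Gaussians and $\mu=\lambda\sqrt{p!}\cos\theta$.

Let $m=\lfloor\sqrt{\log N}\rfloor$. Divide the indices into $Q=m^3$ color classes of size $N'=\lfloor N/Q\rfloor$, ignoring any left over. A set is {\it colorful} if its indices have distinct colors. A {\it trail} is a pair $(U,F)$, where $U$ is a set of $n$ indices and $F$ is a set of $m$ sets of size $p$, subject to two conditions. First, $U\cup\supp F$ is colorful. Second, $F$ has an ordering in which each $e_t$ consists of $k$ indices of $U\triangle e_1\triangle\cdots\triangle e_{t-1}$ and $k$ indices outside $U\cup e_1\cup\cdots\cup e_{t-1}$. A trail involves $n+km$ indices, each lying in at most two members of $F$. Define
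\be
W=\sum_{\text{trails }(U,F)}\Bigl(\prod_{e\in F}Y_e\Bigr)\,|U\triangle\odd F\rangle\langle U|,
\ee
where $|U\rangle$ is the normalized state of $n$ bosons occupying the modes in $U$. Reversing a trail gives a trail, so $W$ is symmetric.

Let $h$ be the number of trails starting from a given colorful $U$. To bound $h$, place $U$ in the slots and take the lexicographically least word of a heap. For each letter choose $k$ indices of unused colors, and write them into its slots in increasing order. Since $(n+km)^2=o(Q)$, there are $(1-o(1))(N^k/k!)^m$ choices. The resulting trail determines the word and the choices. Indeed, at each stage the remaining members of $F$ which meet the current set in $k$ indices are exactly those whose letters can be moved to the front, and the next letter is the least of these. So $h\geq(1-o(1))a_m(N^k/k!)^m$. Setting $E=h\mu^m$, and noting that $\mu^2N^k/k!=z\cos^2\theta$, we get from lemma \ref{diverge}
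\be
\label{gap}
E\geq\exp(\Omega(m))\sqrt h,\qquad E\geq N^{km/2-o(1)}.
\ee

\subsection{Spectrum}
\begin{lemma}
\label{norm}
Without a spike, $\Vert W\Vert\leq(\log N)^{Cn}\sqrt h=o(E)$ with high probability.
\begin{proof}
Let $t=\lceil\log N\rceil$ and $D'=2tm$. Write $g_e=A_e+A_e^\dagger$ as in section \ref{records}, and let $\widetilde W$ be the resulting operator, compressed to records of size at most $D'$. Then $\E\,{\rm tr}\,W^{2t}\leq N^n\Vert\widetilde W\Vert^{2t}$. By Markov's inequality, $\Vert W\Vert\leq\exp(n)\Vert\widetilde W\Vert$ with high probability. So it suffices to bound $\widetilde W$.

A term of $\widetilde W$ is given by a trail $(U,F)$, a splitting $F=F_1\sqcup F_2$, and a record $X_0$. It sends $|U\rangle|X_0+F_1\rangle$ to $|U\triangle\odd F\rangle|X_0+F_2\rangle$ with coefficient $\prod_{e\in F}\sqrt{X_0(e)+1}$. Put
\[
V=U\triangle\odd F_1,\qquad u=|V|,\qquad j=|(\supp F\cap\supp X_0)\setminus V|.
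\]
Each member of $F_1$, taken in order, brings in $k$ new indices and removes at most $k$, so $u\geq n$. Fix $u$ and $j$, and group the terms into blocks according to $(V,X_0)$. Within a block, $F_1$ labels the column and $F_2$ the row. Call a factor {\it mild} if it is at most $(\log N)^{C(u+j)}$.

{\it Norm of a block.} A member of $F$ which lies in $X_0$ uses only the $u+j$ indices just counted. There are thus at most $u+j$ such members, and each coefficient is mild. The members of $F$ are linearly independent modulo $2$, so $U,F,V$ determine $F_1$. Hence there are at most $N^nh(n+km)^u$ triples $(U,F,F_1)$ with $|V|=u$. This set of triples is invariant under permutations of the indices which preserve colors. A random such permutation moves the indices of a trail independently. It sends a given triple into a given block with probability at most $(N')^{-u}((n+km)pD'/N')^j$. So a block has at most $hN^{n-u-j}$ entries, up to a mild factor. Its Frobenius norm is at most a mild factor times $\sqrt h\,N^{(n-u-j)/2}$.

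{\it Overlap of blocks.} Fix a column $|U\rangle|X\rangle$. A block containing it is determined by $F_1$. Let $\Lambda=V\cup(\supp F_1\cap\supp X_0)$, a subset of $U\cup\supp X$ of size at most $u+j$. Specify $\Lambda$, and for each of its indices the at most two members of $F_1$ containing it. The number of specifications is mild, and we claim that each determines $F_1$.

Start from the specified members and from the indices of $U\setminus\Lambda$. Whenever an index outside $\Lambda$ has been reached, add all members of $X$ containing it, together with their indices. Such an index lies in $\supp F_1$ but not in $\supp X_0$, so only members of $F_1$ are added. Conversely, take $e\in F_1$ and one of the $k$ old indices that it uses in the trail. If this index is in $\Lambda$, then $e$ was specified. Otherwise it is not in $V$, so it lies in $U$ or in an earlier member of $F_1$, and $e$ is reached by induction. This proves the claim. Thus each column lies in a mild number of blocks, and by reversal so does each row.

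The norm of a sum of blocks is at most the largest block norm times the largest number of blocks sharing a row or column. Therefore
\[
\Vert\widetilde W\Vert\leq\sqrt h\sum_{u\geq n,\ j\geq0}(\log N)^{C(u+j)}N^{(n-u-j)/2}\leq4\sqrt h\,(\log N)^{Cn}
\]
for large $N$. This is $o(E)$ by Eq.~(\ref{gap}), since $m/\log\log N\to\infty$.
\end{proof}
\end{lemma}

Let $\Psi$ be the unit vector proportional to $\sum_Uv^U|U\rangle$, summed over colorful $U$.

\begin{lemma}
\label{signal}
With a spike, $\langle\Psi|W|\Psi\rangle=(1+o(1))E$ with high probability.
\begin{proof}
The ratio $\langle\Psi|W|\Psi\rangle/E$ is the average over trails of $\prod_{e\in F}(1+v^eg_e/\mu)$. Its mean is $1$. Its variance is the average, over two independent trails, of $\sum_{\emptyset\neq F_1\subseteq F\cap F'}\mu^{-2|F_1|}$. A set of $j\geq1$ members of $F$ contains at least $k(j+1)$ indices, of distinct colors, so it lies in $F'$ with probability at most $(N')^{-k(j+1)}$. Since $\mu^{-2}(N')^{-k}=O(Q^k)$, the variance is at most $(N')^{-k}(1+O(Q^k))^m=N^{-k+o(1)}$.
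\end{proof}
\end{lemma}

\subsection{Quantum and Classical Algorithms}
To implement $W$, group the trails by their color pattern, meaning the colors of $U$ and of the members of $F$. There are $Q^{O(m)}=N^{o(1)}$ patterns. The trails with a given pattern are obtained by choosing one index of each color used. So their contribution to $W$ is a product of $m$ factors, each of which is a flattening of the symmetrized $T'$, restricted to certain colors and composed with fixed partial isometries. With high probability, all flattenings of $T$ and $\Delta$ have norm $O(N^{k/2})$. In that case $W$ has a block encoding with $N^{o(1)}$ queries and normalization $N^{km/2+o(1)}$. By Eq.~(\ref{gap}), this normalization is at most $N^{o(1)}E$.

Algorithm \ref{sub} combines $W$ with the input state of Ref.~\cite{H19}. We implement all steps to error $N^{-n}$.

\begin{algorithm}
\caption{Subroutine for the matching upper bound.}
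\label{sub}
\begin{itemize}
\item[1.] Apply a block encoding of a flattening of $T''$ to half of each of $n/p$ maximally entangled states on $p$ qudits. On success, the unnormalized state is a constant times $N^{-n/2}|T''\rangle^{\otimes n/p}$.
\item[2.] Project onto the span of the colorful states $|U\rangle$.
\item[3.] Apply a filter which keeps eigenvalues of $W$ above $E/2$ and rejects those below $E/4$. Succeed if all three steps do.
\end{itemize}
\end{algorithm}

\begin{theorem}
\label{match}
Fix an even $p\geq4$ and $0<\beta\leq1$, and let the spike be uniform in $\{\pm1\}^N$. For some integer $n\leq\nb+C(\sqrt{\nb}+1)$, algorithm \ref{amp} detects with $L=N^{o(1)}$ and $R=\lceil N^{(n+1)/4}\rceil$. There is also a classical algorithm which, given $T$, detects with error $o(1)$ in $N^{n+C}$ arithmetic operations.
\begin{proof}
Use algorithm \ref{sub}. Without a spike, lemma \ref{norm} gives $q=O(N^{-n})$ with high probability, so $R^2q\to0$ in probability.

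With a spike, let $\Pi_>$ project onto the eigenvalues of $W$ above $E/2$. Lemma \ref{signal} and $\Vert W\Vert\leq N^{o(1)}E$ give $|\Pi_>\Psi|\geq N^{-o(1)}$ with high probability. Condition on $v$ and $T'$, and let $\chi=\Pi_>\Psi/|\Pi_>\Psi|$. The overlap $f=N^{-n/2}\langle\chi|(T'')^{\otimes n/p}\rangle$ is a real polynomial of degree at most $n/p$ in the noise of $T''$. Since $\chi$ is supported on tuples of distinct indices, no entry of that noise occurs twice in a monomial. The projection of $v^{\otimes n}$ onto the colorful states is $(1-o(1))N^{n/2}\Psi$. Hence
\[
\E[f]=(1-o(1))(\lambda\sin\theta)^{n/p}\,|\Pi_>\Psi|\geq N^{-n/4-o(1)}.
\]
By the Carbery--Wright inequality, $|f|\geq\E[f]/\log N$ with high probability. So $q\geq N^{-n/2-o(1)}$ with high probability, and $R^2q\to\infty$ in probability.

Classically, the sum over color patterns applies $W$ to a vector in $N^{n+k+o(1)}$ operations. By lemmas \ref{norm} and \ref{signal}, it suffices to estimate $\Vert W\Vert$ within a factor of $2$. The power method does this in $O(\log N)$ iterations from a random vector.
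\end{proof}
\end{theorem}

Remark: repeating the quantum algorithm $\log N$ times makes both of its error probabilities $o(1)$.

\section{Discussion}
\label{disc}
Theorems \ref{rounds} and \ref{match} place the optimal exponent, for subroutines with $N^{o(1)}$ queries, between $\nb/4-C$ and $\nb/4+C(\sqrt{\nb}+1)$. For $p=4$ it is $(1+o(1))/(192\beta^2)$ as $\beta\to0$. To leading order, then, the input state of Ref.~\cite{H19} cannot be improved in this model once the Hamiltonian is chosen well. The number of bosons also acquires a meaning independent of any algorithm: it is the width at which the sum over networks starts to diverge.

A larger speedup would have to leave the model, and there are several ways to do so which our proof does not address. One could amplify in several nested stages, as in Ref.~\cite{H26}. One could query individual entries of $T$, whose indices are then no longer random. One could also compute small networks of $T$ classically and use them as new tensors. The Hamiltonian of Ref.~\cite{H19} for odd $p$ is of this last kind, and we have not treated odd $p$. We expect that these devices change the exponent by at most a constant factor, but we have not proved this.

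\appendix
\section{Standard Results}
\label{tools}
{\it Heaps}~\cite{CF,Vi}. As a formal series in the weights of the letters, the total weight of all heaps is the reciprocal of $\sum_{\mathcal L}\prod_{l\in\mathcal L}(-{\rm weight}(l))$. Here $\mathcal L$ ranges over sets of letters with pairwise disjoint supports. Calling this sum $Z_i$ for $i$ slots, and splitting it according to the letter covering the last slot, gives Eq.~(\ref{rec}).

{\it Localization}~\cite{LS}. Let $f_1,f_2$ be lower semicontinuous integrable functions on $\mathbb R^d$, both with positive integral. Then there are $a,b\in\mathbb R^d$ and an affine function $l:[0,1]\to[0,\infty)$ such that $\int_0^1l(t)^{d-1}f_i((1-t)a+tb)\,{\rm d}t>0$ for $i=1,2$.

{\it Brascamp--Lieb}~\cite{BL}. If a probability density on $\mathbb R$ is $\exp(-s^2/2)$ times a log-concave function, then its even central moments are at most those of a standard Gaussian.

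{\it Carbery--Wright}~\cite{CW}. For a log-concave probability measure $\nu$, a nonzero real polynomial $f$ of degree at most $d$, and $y>0$, we have $\nu(|f|\leq y\,\E_\nu|f|)\leq Cd\,y^{1/d}$, with an absolute constant $C$.

{\it Block encodings}~\cite{GSLW}. A block encoding of a matrix $M$ with normalization $a$ is a unitary having $M/a$ as a block. If $M$ is Hermitian with $\Vert M\Vert\leq1/2$, a block encoding with constant normalization and error $\eta$ can be made from $O(\log(1/\eta))$ controlled uses of $\exp(\pm iM)$. Block encodings can be multiplied and added, and their normalizations multiply and add. Given a block encoding of a Hermitian $M$, a threshold $E_*$, and a gap $\gamma$, one can apply a function of $M$ which is within $\eta$ of $0$ below $E_*$ and within $\eta$ of $1$ above $E_*+\gamma$. This filter uses the encoding and its inverse $O((1+a/\gamma)\log(1/\eta))$ times.
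\end{document}
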